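# Tail exponents of the number of iterations in randomized algorithms for parameter-dependent linear matrix inequalities

Claude

*Autonomous unpublished manuscript*

Gradient-based and ellipsoid-based randomized algorithms reach a deterministic solution of a parameter-dependent linear matrix inequality after a number of iterations whose expectation can be infinite. This paper studies how heavy the tail of this number is. We consider $V(x,\theta)\prec\gamma I$ with Lipschitz dependence on a parameter $\theta$ in a $p$-dimensional convex body, a sampling density bounded above and below, and the usual feasibility assumptions. The results are the following.

(i) For semialgebraic data, the tail is either exponentially small or, up to logarithmic factors, a power with a positive rational exponent.

(ii) For the ellipsoid-based algorithm, and for the gradient-based one with a randomized step-size parameter, the exponent is at least $1/p$ at almost every level $\gamma$, and at all but finitely many levels for semialgebraic data. Suppose also that a run can cross the boundary of the solution set at a nondegenerate point. Then, at almost all nearby levels, the exponent is $1/p$ for affine dependence on a polytope, $2/(p+1)$ for smooth dependence on a ball, and $2/p$ for smooth dependence with interior worst cases.

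(iii) With a fixed step-size parameter there is no such bound. In a smooth example with $p=1$, every positive moment is infinite for an open set of levels, step-size parameters, and initial points.

**Keywords:** randomized algorithms, parameter-dependent linear matrix inequalities, heavy tails, deterministic solutions, record values, semialgebraic sets.

## 1. Introduction

Many problems of robust control ask for a variable that satisfies a linear matrix inequality (LMI) for every value of an uncertain parameter. The randomized algorithms of Polyak and Tempo [14], Calafiore and Polyak [5], and Kanev *et al.* [9] draw parameter values one at a time and correct a candidate whenever it violates the inequality. With probability one, they reach a deterministic solution after a finite number $k_{\mathrm N}$ of iterations.

Oishi and Kimura [13] found that $k_{\mathrm N}$ can have infinite expectation. Oishi [12] proved this for both algorithms with a deterministic initial candidate, under several technical assumptions. He then introduced a stopping rule that gives a probabilistic solution in a number of iterations independent of the parameter dimension $p$. Later work has refined the stopping rule [1], bounded the time to approximate feasibility [15], extended finite convergence to other step sizes [11], and given examples of finite and infinite convergence for random projections [7]. The distribution of $k_{\mathrm N}$ itself seems to have been left aside. The proof in [12] gives, in effect, a lower bound of order $1/t$ on $\Pr\{k_{\mathrm N}>t\}$. We know of no upper bound in that setting, and it has not been clear whether any moment of $k_{\mathrm N}$ is finite.

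The first contribution of this paper is a description of the possible tails for semialgebraic data, which include polynomial and rational dependence on the parameter. The tail is exponentially small or is a rational power of $t$ up to logarithmic factors.

The second contribution is the value of the exponent. We embed the problem in the family $V(x,\theta)\prec\gamma I$. At almost every level $\gamma$, the tail of the ellipsoid-based algorithm is bounded in terms of the shape of the worst-case peak alone. This bound needs no assumption of transversality or of simple eigenvalues. A matching lower bound holds when a run can cross the boundary of the solution set at a nondegenerate point. The dimension $p$, absent from the complexity of probabilistic solutions, thus returns as the tail exponent for deterministic ones.

The third contribution is a separation of the two algorithms, which behave alike in [12]. The upper bound fails for the gradient-based algorithm on a whole interval of levels. It is restored if the step-size parameter is drawn afresh at each update.

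Section 2 gives the problem and the algorithms. Sections 3 and 4 treat the form of the tail and its exponent. Section 5 concerns a fixed step-size parameter, and Section 6 draws a consequence for the stopping rule. Examples and conclusions follow in Sections 7 and 8. Proofs are collected in the appendices.

We write $\|\cdot\|$ for the Euclidean norm and $\overline\lambda[A]$ for the maximum eigenvalue of a symmetric matrix $A$. The relation $f(t)=h(t)(\ln t)^{O(1)}$ means that, for some $B$, the ratio $f(t)/h(t)$ lies between $(\ln t)^{-B}$ and $(\ln t)^B$ for all large $t$. The letters $c$ and $C$ denote positive constants that may change from line to line. "Almost every level" refers to Lebesgue measure.

## 2. Problem

Let $V(x,\theta)=V_0(\theta)+\sum_{i=1}^n x_iV_i(\theta)$ be symmetric, where $x\in\mathbb R^n$ and $\theta\in\Theta\subset\mathbb R^p$. Let $P$ be a probability measure on $\Theta$.

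**Problem 1.** For a given level $\gamma$, find $x$ such that $V(x,\theta)\prec\gamma I$ for all $\theta\in\Theta$. □

The problem of [12] is the case $\gamma=0$. The level can be read as a margin or as a performance index.

**Assumption 2.** The set $\Theta$ is compact and convex with a nonempty interior. The functions $V_i$ are Lipschitz. The measure $P$ has a density lying between two positive constants. □

Put
$$\lambda(x,\theta):=\overline\lambda[V(x,\theta)],\qquad g(x):=\max_{\theta\in\Theta}\lambda(x,\theta),\qquad v(x,\gamma):=P\{\theta:\lambda(x,\theta)\ge\gamma\}.$$
The deterministic solutions form the set $S_\gamma:=\{x:g(x)<\gamma\}$. A maximizer of $\lambda(x,\cdot)$ is called a *worst-case parameter* of $x$.

As a subgradient of $\lambda(\cdot,\theta)$ we use $d(x,\theta):=(e^{\mathrm T}V_i(\theta)e)_{i=1}^n$. Here $e$ is a unit eigenvector for $\lambda(x,\theta)$, selected by a fixed Borel rule that does not involve $\gamma$.

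We consider three update rules. Rule (E) maintains an ellipsoid $\{y:(y-x)^{\mathrm T}Q^{-1}(y-x)<1\}$, and the other two use a step-size parameter $r>0$. The initial data are deterministic and are the same for all levels.

**Algorithm 3.**

0. Set $k:=0$.
1. Draw $\theta^{(k)}$ from $P$, independently of the past.
2. Write $x=x^{(k)}$, $\lambda=\lambda(x,\theta^{(k)})$, and $d=d(x,\theta^{(k)})$. If $\lambda<\gamma$, change nothing. Otherwise apply the chosen rule.

   **(E)** Replace $x$ and $Q$ by
   $$x-\frac{Qd}{(n+1)\sqrt{d^{\mathrm T}Qd}}\quad\text{and}\quad\frac{n^2}{n^2-1}\Big[Q-\frac{2Qdd^{\mathrm T}Q}{(n+1)d^{\mathrm T}Qd}\Big].$$

   **(G)** Replace $x$ by $x-\big(\frac{\lambda-\gamma}{\|d\|}+r\big)\frac d{\|d\|}$.

   **(G′)** Proceed as in (G), with $r$ replaced by a fresh uniform sample from $[r/2,r]$.
3. Increase $k$ by one and return to Step 1. □

Rules (E) and (G) are Algorithms 17 and 4 of [12], applied to $V-\gamma I$.

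**Assumption 4.** A level $\gamma_0$ is given. For (E), we have $n\ge2$ and the initial ellipsoid meets $S_{\gamma_0}$. For (G) and (G′), the set $S_{\gamma_0}$ includes an open ball of radius $r$. □

Assumptions 2 and 4 are in force throughout, and only levels $\gamma\ge\gamma_0$ are considered. The next fact is essentially known [5, 9, 14]. Appendix A recalls the argument.

**Proposition 5.** *There is an integer $\overline\ell\ge1$ such that, at every level and for every sequence of samples, at most $\overline\ell$ updates are made. We have $d\ne0$ at each update. The set $X$ of all candidates that can be generated is bounded.*

Let $k_{\mathrm N}$ be the first $k$ with $g(x^{(k)})\le\gamma$, as in [12]. Our objects are the tail and its exponent,
$$\Phi_\gamma(t):=\Pr\{k_{\mathrm N}>t\},\qquad \alpha(\gamma):=\liminf_{t\to\infty}\frac{-\ln\Phi_\gamma(t)}{\ln t}\in[0,\infty].$$
The moment of $k_{\mathrm N}$ of order $s>0$ is finite if $s<\alpha(\gamma)$ and infinite if $s>\alpha(\gamma)$.

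Let $x^{[\ell]}$ be the candidate after $\ell$ updates and $\tau_\ell$ the number of iterations spent on it. Let $N$ be the first $\ell$ with $g(x^{[\ell]})\le\gamma$. Since $g(x)>\gamma$ implies $v(x,\gamma)>0$, we have with probability one
$$N\le\overline\ell,\qquad k_{\mathrm N}=\tau_0+\dots+\tau_{N-1}.$$
Given the sequence of candidates, these $\tau_\ell$ are independent and geometric with success probabilities $v(x^{[\ell]},\gamma)$.

## 3. Form of the tail

A set is semialgebraic if it is described by a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is.

**Assumption 6.** The set $\Theta$, the functions $V_i$, and the selection $d$ are semialgebraic. □

A semialgebraic selection exists whenever $\Theta$ and the $V_i$ are semialgebraic. Nothing further is asked of the density of $P$.

**Theorem 7.** *Under Assumption 6, the following statements hold for each of the three rules.*

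*(a) At every level $\gamma\ge\gamma_0$, either $\Phi_\gamma(t)\le Ce^{-ct}$, or $\alpha(\gamma)$ is a positive rational number and*
$$\Phi_\gamma(t)=t^{-\alpha(\gamma)}(\ln t)^{O(1)}.$$

*(b) The half line $[\gamma_0,\infty)$ splits into finitely many points and intervals on each of which $\alpha$ is constant.*

*(c) The function $\alpha$ is the same for all measures $P$ that satisfy Assumption 2.*

In particular, some moment of $k_{\mathrm N}$ is always finite for such data.

The proof is in Appendix B. The tail is governed by the chance of meeting a non-solution with $v\lesssim1/t$. This chance is an integral whose integrand contains the reciprocals of other integrals, so it is not semialgebraic. We replace each one-dimensional integral by a weak $L^1$ norm, which is semialgebraic and costs only a logarithm. This is an elementary substitute for the exact theory of such volumes in [6].

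## 4. Value of the exponent

The exponent is determined by the probability of drawing a nearly worst-case parameter,
$$q(x,u):=P\{\theta:\lambda(x,\theta)\ge g(x)-u\}.$$
Note that $v(x,\gamma)=q(x,g(x)-\gamma)$. For $\beta>0$ we use two conditions.

- **L($\beta$):** $q(x,u)\ge cu^\beta$ for all $x\in X$ and $0<u\le1$.
- **U($\beta$) at $\hat x$:** $q(x,u)\le Cu^\beta$ for all $x$ near $\hat x$ and $0<u\le1$.

Estimates of this kind are familiar in random search [17] and in sampled convex programs [8]. The following cases are verified in Appendix C. In (b) and (c), the $V_i$ are assumed to be twice continuously differentiable on a neighborhood of $\Theta$.

**Proposition 8.**

*(a) L($p$) always holds. U($p$) holds at $\hat x$ if $\Theta$ is a polytope, $V$ is affine in $\theta$, and $\hat x$ has only finitely many worst-case parameters.*

*(b) Let $\Theta$ be a Euclidean ball. Then L($\frac{p+1}2$) holds. U($\frac{p+1}2$) holds at $\hat x$ if $\hat x$ has a unique worst-case parameter and, at that point, the maximum eigenvalue is simple, its gradient in $\theta$ is nonzero, and its restriction to the sphere has a negative definite Hessian.*

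*(c) L($\frac p2$) holds if each $x\in X$ has a worst-case parameter that is a local maximizer of $\lambda(x,\cdot)$ in $\mathbb R^p$. This covers interior worst cases, and periodic $V$ with $\Theta$ a period cell. U($\frac p2$) holds at $\hat x$ if $\hat x$ has a unique worst-case parameter, it is interior, and the maximum eigenvalue is simple there with a negative definite Hessian in $\theta$.*

We now state the main upper bound. It always applies with $\beta=p$.

**Theorem 9.** *Let the rule be (E) or (G′), and suppose L($\beta$).*

*(a) For almost every $\gamma\ge\gamma_0$,*
$$\Phi_\gamma(t)=O\big(t^{-1/\beta}(\ln t)^{\overline\ell+2+1/\beta}\big).$$

*(b) For $0\le s<1$, the set $\{\gamma\ge\gamma_0:\alpha(\gamma)\le s/\beta\}$ has Hausdorff dimension at most $s$.*

*(c) Under Assumption 6, $\alpha(\gamma)\ge1/\beta$ for all but finitely many $\gamma\ge\gamma_0$.*

The proof is in Appendix D. Its idea is clearest for (E), where the level decides whether an update occurs but does not affect its result. Run the algorithm at all levels with the same samples. A sample can trigger an update only if its eigenvalue exceeds all those seen since the preceding update, that is, only if it is a record. There are about $\ln t$ records among $t$ samples. All levels together therefore generate only $O((\ln t)^{\overline\ell})$ candidates on average. A candidate $x$ survives for long without being a solution only at levels within about $t^{-1/\beta}$ below $g(x)$. Such levels form a small set.

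For the lower bound, let $\omega=(\theta_0,\dots,\theta_{\ell-1})$ be a finite sequence of parameters. For (G′), it also lists the $\ell$ step-size samples. Let $x_j(\omega,\gamma)$ be the candidate obtained by applying the update formula with the first $j$ entries.

**Assumption 10.** There are a level $\hat\gamma>\gamma_0$, a length $\ell\ge1$, and a sequence $\hat\omega$ in the interior of its range with the following properties, where $\hat x_j:=x_j(\hat\omega,\hat\gamma)$ and $\hat x:=\hat x_\ell$.

(a) For $j<\ell$, the eigenvalue $\lambda(\hat x_j,\hat\theta_j)$ is simple and larger than $\hat\gamma$.

(b) We have $g(\hat x)=\hat\gamma$, and $g(x_\ell(\omega,\hat\gamma))-\hat\gamma$ takes both signs in every neighborhood of $\hat\omega$. □

This says that a run can cross the boundary of the solution set. For (E) and (G), it follows from Assumptions 7–10 of [12].

**Theorem 11.** *Let the rule be any of the three. Suppose Assumption 10 and U($\beta$) at $\hat x$. Then there are an open interval $J\ni\hat\gamma$ and a constant $c>0$ such that $\Phi_\gamma(t)\ge ct^{-1/\beta}$ for all $\gamma\in J$ and all large $t$.*

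The proof, in Appendix E, follows the mechanism of [12], with a Lipschitz argument in place of the implicit function theorem. Theorems 7, 9, and 11 together give the exponent.

**Corollary 12.** *Let the rule be (E) or (G′). Suppose L($\beta$), Assumption 10, and U($\beta$) at $\hat x$. Then, for almost every $\gamma\in J$,*
$$\Phi_\gamma(t)=t^{-1/\beta}(\ln t)^{O(1)},$$
*and the moment of $k_{\mathrm N}$ of order $s>0$ is finite if and only if $s<1/\beta$. Under Assumption 6, this holds for all but finitely many $\gamma\in J$.*

In the three cases of Proposition 8, the exponents are $1/p$, $2/(p+1)$, and $2/p$. They do not depend on the number of variables, the size of the LMI, or the choice between the two rules.

**Remark 13.** Among these cases, the expectation of $k_{\mathrm N}$ is finite only in case (c) with $p=1$. The exponent is then 2, so that the mean is finite and the variance is infinite. A smooth inequality depending on one frequency on the unit circle satisfies L($\frac12$), and so has a finite mean at almost every level. Thus the nonzero-gradient condition in [12, Assumption 8 (d)] cannot simply be dropped when $p=1$. □

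**Remark 14.** The count of records is classical [16]. Averaging over a threshold to exclude small gaps is common in smoothed analysis [2], and the covering argument for Theorem 9 (b) is in the spirit of exceptional-set estimates for projections [10]. The step specific to the present algorithms is the use of records to dominate the runs at all levels by a single measure. □

## 5. Fixed step-size parameter

In rule (G), the candidates move with the level, and they can follow the boundary of $S_\gamma$ as it moves. This defeats Theorem 9.

**Theorem 15.** *Let $P$ be uniform on $\Theta=[0,1]$. Let $\varphi:[0,1]\to[0,1]$ be Lipschitz and positive on $(0,1]$, and put*
$$V(x,\theta)=\operatorname{diag}\big(x_1,\ \ 2x_2+\varphi(\theta),\ \ 2x_1-2x_2-20\theta\big).$$
*Assumption 4 holds with $\gamma_0=-1$ for every $r$. For all $\gamma\in(-1,1)$, $r>1/2$, and $x^{(0)}\in(4,5)\times(1/2,1)$, rule (G) satisfies*
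$$\Phi_\gamma(t)\ge\frac12\int_0^1\Big(1-\frac{\varphi(\theta)}{20}\Big)^t\,d\theta .$$
*Hence $\alpha(\gamma)\le1/m$ for $\varphi(\theta)=\theta^m$, and $\Phi_\gamma(t)\ge c/\ln t$ for the smooth function $\varphi(\theta)=e^{-1/\theta}$.*

See Appendix F for the proof. On the same problems, (E) and (G′) have exponent at least 1 at almost every level. The example is stable under changes of $\gamma$, $r$, and $x^{(0)}$. We do not claim stability under changes of $V$.

**Remark 16.** Suppose that $V$ is diagonal, that the gradient in $x$ of each diagonal entry has unit norm, and that $d$ is the gradient of a largest entry. The step length in (G) is then $\lambda+(r-\gamma)$, which does not involve $\gamma$ along a line on which $r-\gamma$ is constant. As $g$ is 1-Lipschitz, a ball of radius $r$ in $S_\gamma$ grows along this line at the same rate as $r$. The proof of Theorem 9 (a) therefore applies on each such line. By Fubini's theorem, (G) has exponent at least $1/p$ for almost every pair $(\gamma,r)$ such that $S_\gamma$ includes a ball of radius $r$. □

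## 6. Stopping rule

The rule of [12] outputs $x^{[\ell]}$ once it has passed
$$\kappa(\ell):=\Big\lceil\Big(\ln\frac{\pi^2(\ell+1)^2}{6\delta}\Big)\Big/\ln\frac1{1-\epsilon}\Big\rceil$$
consecutive tests. With confidence $1-\delta$, the output has violation probability less than $\epsilon$. The algorithms of [12] have a second exit, which limits the number of updates. We take that limit larger than $\overline\ell$, so that this exit is never used.

Our results tell how often the output is in fact a deterministic solution.

**Corollary 17.** *Fix $0<\delta<1$ and make the assumptions of Corollary 12. For almost every $\gamma\in J$, the probability that the output is not a deterministic solution is*
$$\epsilon^{1/\beta}\big(\ln(1/\epsilon)\big)^{O(1)}\qquad(\epsilon\to0).$$
*The upper estimate needs only L($\beta$) and holds for almost every $\gamma\ge\gamma_0$.*

The proof is at the end of Appendix E.

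## 7. Examples

We apply (E) with $n=2$, the unit disc as the initial ellipsoid, uniform $P$, and
$$V(x,\theta)=\operatorname{diag}\big(1+6(x_2-\varphi(\theta)x_1),\ \ 3x_1-\chi(\theta)\big).$$
Here $\varphi$ and $\chi$ are Lipschitz, $0\le\varphi\le1/\sqrt3$, and $\min\chi=0$. The point $(-1/10,-1/2)$ shows that Assumption 4 holds with $\gamma_0=0$.

Let $0\le\gamma\le1/2$. At $x^{(0)}=0$, the first entry equals 1 and is the largest. With $\varphi_0:=\varphi(\theta^{(0)})$, the first update gives
$$x^{(1)}=\frac{(\varphi_0,-1)}{3\sqrt{1+\varphi_0^2}}.$$
At this point the first entry is at most $1-\sqrt3<0$. The second is $\psi(\theta^{(0)})-\chi(\theta)$, where $\psi:=\varphi/\sqrt{1+\varphi^2}$. Hence $g(x^{(1)})=\psi(\theta^{(0)})$.

In each row of the following table, Assumption 10 holds with $\ell=1$ for every $\hat\gamma\in(0,1/\sqrt5)$, and Proposition 8 applies.

| $\Theta$ | $\varphi$ | $\chi$ | $\alpha(\gamma)$ | levels in $(0,1/\sqrt5)$ |
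|---|---|---|---|---|
| $[0,1]^p$ | $\theta_1/2$ | $\theta_1+\dots+\theta_p$ | $1/p$ | all but finitely many |
| unit ball | $(1+\theta_1)/4$ | $1-\theta_1$ | $2/(p+1)$ | all but finitely many |
| $[-\pi,\pi]$ | $(1+\sin\theta)/4$ | $1-\cos\theta$ | $2$ | almost all |

In the first two rows, $d$ is chosen to be semialgebraic.

The same family shows that Theorem 9 (b) is sharp for $p=\beta=1$. Take $\Theta=[0,1]$ and $\chi(\theta)=\theta$. If $\nu$ is the law of $\psi(\theta^{(0)})$, then
$$\Phi_\gamma(t)\ge\tfrac12\,\nu\big((\gamma,\gamma+\tfrac1{2t}]\big).$$

For $0<s<1$, consider the two-branch Cantor set spanning $[0,1/2]$ with ratio $a=2^{-1/s}$. Its dimension is $s$. Let $\nu$ be the average of its natural measure and the uniform distribution on $[0,1/2]$. The quantile function $\psi$ of $\nu$ is Lipschitz, and so is $\varphi=\psi/\sqrt{1-\psi^2}$.

All but countably many points $\gamma$ of the Cantor set lie in the left child of their $j$th-generation interval for infinitely many $j$. For those $j$, the right child gives $\nu((\gamma,\gamma+a^j/2])\ge2^{-j-2}$. Taking $t=\lfloor a^{-j}\rfloor$, we obtain $\alpha(\gamma)\le s$ on a set of dimension $s$.

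## 8. Conclusion

For semialgebraic data, the number of iterations needed for a deterministic solution has an exponential tail or, up to logarithms, a rational power tail. For the ellipsoid-based algorithm, and for the gradient-based algorithm with a randomized step-size parameter, the exponent is at least $1/p$ at almost every level. Under a crossing condition, it is given by the shape of the worst-case peak. A fixed step-size parameter can produce much heavier tails.

The results are asymptotic in $t$ and assume exact arithmetic. Their constants are not claimed to be polynomial in the problem size, and the exact power of the logarithm is left open.

## A. Proof of Proposition 5

Consider an update at $(x,\theta)$. Every $y\in S_{\gamma_0}$ satisfies
$$\gamma>\lambda(y,\theta)\ge\lambda(x,\theta)+d^{\mathrm T}(y-x).$$
Since $\lambda(x,\theta)\ge\gamma$, we obtain $d^{\mathrm T}(y-x)<0$. In particular, $d\ne0$.

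Under (E), the new ellipsoid includes the half of the old one on which $d^{\mathrm T}(y-x)<0$. Its volume is at most $e^{-1/(2n+2)}$ times the old volume [3]. All the ellipsoids thus include the intersection of the initial one with $S_{\gamma_0}$, which is open and nonempty. This bounds the number of updates. An update moves the center by at most $\overline\lambda[Q]^{1/2}$ and multiplies $\overline\lambda[Q]$ by at most $4/3$. Hence $X$ is bounded.

Under (G) or (G′), let $x^*$ be the center of the ball in Assumption 4 and put $R:=\max\{r,\|x^{(0)}-x^*\|\}$. Write $w:=d/\|d\|$. Letting $y\to x^*+rw$ above gives
$$\frac{\lambda-\gamma}{\|d\|}+r\le w^{\mathrm T}(x-x^*).$$
The step length $\sigma$ therefore satisfies $r/2\le\sigma\le w^{\mathrm T}(x-x^*)$, and so
$$\|x-\sigma w-x^*\|^2\le\|x-x^*\|^2-\sigma^2 .$$
It follows that there are at most $4R^2/r^2$ updates, that all candidates lie within distance $R$ of $x^*$, and that $\sigma\le R$.

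## B. Proof of Theorem 7

We use the following standard facts [4, Chapter 2].

- Sets defined by first-order formulas in semialgebraic data are semialgebraic.
- The members of a semialgebraic family of subsets of $\mathbb R$ are unions of a bounded number of points and intervals, whose endpoints are semialgebraic in the parameter.
- The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
- A semialgebraic function of one variable $t$ either vanishes for large $t$ or is asymptotic to a nonzero multiple of a rational power of $t$.

Put $\Lambda(y):=y(1+\ln(1/y))$ on $(0,1]$ and $\Lambda(0):=0$. This function is increasing and concave, and $y\le\Lambda(y)\le1$. Its $m$th iterate satisfies $\Lambda^m(y)\le y(1+\ln(1/y))^m$.

**Lemma 18.** *Let $f:Y\times[0,1]^m\to[0,1]$ be semialgebraic. There is a semialgebraic function $\hat f:Y\to[0,1]$ such that*
$$\hat f(y)\le\int_{[0,1]^m}f(y,\xi)\,d\xi\le\Lambda^m(\hat f(y)).$$

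*Proof.* For $m=1$, let $L(y,a)$ be the length of $\{\xi:f(y,\xi)\ge a\}$, and put $\hat f(y):=\sup_{0<a\le1}aL(y,a)$. Both functions are semialgebraic. The lower bound is Markov's inequality. The upper bound follows from
$$\int f\,d\xi=\int_0^1L(y,a)\,da\le\int_0^1\min\{1,\hat f(y)/a\}\,da=\Lambda(\hat f(y)).$$
For $m>1$, apply this to the last coordinate to obtain a function $f_1$, and apply the induction hypothesis to $f_1$ to obtain $\hat f$. Then $\int f\ge\int f_1\ge\hat f$. By Jensen's inequality, $\int f\le\int\Lambda(f_1)\le\Lambda(\int f_1)\le\Lambda^m(\hat f)$. □

Rescale the parameter so that $\Theta\subset[0,1]^p$, and rescale the step-size samples of (G′) to $[0,1]$. Applying the lemma to the indicator of $\{\theta\in\Theta:\lambda(x,\theta)\ge\gamma\}$ gives a semialgebraic function $\hat v(x,\gamma)$ with
$$c\,\hat v\le v\le C\Lambda^p(\hat v).\tag{1}$$
In particular, $\hat v>0$ whenever $g(x)>\gamma$. For real $t\ge1$, define
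$$h(\gamma,t):=\Pr\{\hat v(x^{[\ell]},\gamma)\le1/t\text{ for some }\ell<N\}.$$

**Comparison with the tail.** If $\hat v\le1/(t(\ln t)^{p+1})$ and $t$ is large, then (1) gives $v\le1/(2t)$. Such a candidate survives $t$ iterations with probability at least $1/2$. Conversely, $k_{\mathrm N}>t$ forces $\tau_\ell>t/\overline\ell$ for some $\ell<N$. Hence, for large integers $t$ and any $t'\ge1$,
$$\tfrac12h\big(\gamma,t(\ln t)^{p+1}\big)\le\Phi_\gamma(t)\le h(\gamma,t')+\overline\ell\exp\big(-c\lfloor t/\overline\ell\rfloor/t'\big).\tag{2}$$

**A semialgebraic approximation of $h$.** Write $x_j=x_j(\omega,\gamma)$. Call a sequence $\omega$ of length $\ell$ *admissible* if $\lambda(x_j,\theta_j)\ge\gamma$ for $j<\ell$ and $g(x_j)>\gamma$ for $j\le\ell$. On admissible sequences, the first $\ell$ updating samples have the density
$$\prod_{j<\ell}\frac{f_P(\theta_j)}{v(x_j,\gamma)},\tag{3}$$
where $f_P$ is the density of $P$.

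Let $A_\ell(\gamma,t)$ be the set of admissible $\omega$ with $\hat v(x_j,\gamma)>1/t$ for $j<\ell$ and $\hat v(x_\ell,\gamma)\le1/t$. Then $h$ is the sum over $0\le\ell<\overline\ell$ of the integrals of (3) over $A_\ell$. The term with $\ell=0$ is an indicator. Put
$$I_\ell(\gamma,t):=\int_{A_\ell(\gamma,t)}\prod_{j<\ell}\frac1{t\,\hat v(x_j,\gamma)}\,d\omega .$$
By (1), the $\ell$th term of $h$ lies between $c(1+\ln t)^{-p\ell}t^\ell I_\ell$ and $Ct^\ell I_\ell$.

The integrand of $I_\ell$, extended by zero, is semialgebraic in $(\gamma,t,\omega)$ and takes values in $[0,1]$. Let $\hat I_\ell$ be given by Lemma 18, and put $\hat h:=\sum_\ell t^\ell\hat I_\ell$. This function is semialgebraic in $(\gamma,t)$ and does not involve $P$.

Fix $\gamma$. Each $\hat I_\ell$ either vanishes for large $t$, in which case so does $I_\ell$, or satisfies $\ln(1/\hat I_\ell)=O(\ln t)$. There are consequently two cases.

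- Both $\hat h$ and $h$ vanish for large $t$. Taking a large constant $t'$ in (2) gives an exponential tail.
- We have $\hat h\sim ct^{-a}$ for a rational $a$, and $h=t^{-a}(\ln t)^{O(1)}$. Taking $t'=t/(\ln t)^2$ in (2) gives $\Phi_\gamma(t)=t^{-a}(\ln t)^{O(1)}$. Thus $a=\alpha(\gamma)$.

This proves (c), and it proves (a) except for positivity.

**Positivity.** For $1\le\ell<\overline\ell$, consider the volume of the set of admissible $\omega$ of length $\ell$ with $\hat v(x_\ell,\gamma)\le u$. It tends to zero with $u$, because $\hat v(x_\ell,\gamma)>0$. Its semialgebraic lower approximation from Lemma 18 then tends to zero as well, and is therefore bounded by a positive power of $u$. By the upper bound in the lemma, these volumes are at most $Cu^\eta$ for some $0<\eta\le1$.

Put $b:=(\overline\ell+1)/\eta$ and $u_\ell:=u^{b^\ell}$, with $u$ small. Consider the event that $\ell$ is the first index below $N$ with $\hat v(x^{[\ell]},\gamma)\le u_\ell$. This is impossible for $\ell=0$ when $u$ is small. For $\ell\ge1$, by (1) and (3), its probability is at most
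$$Cu_{\ell-1}^{-\ell}u_\ell^\eta=Cu_{\ell-1}^{\overline\ell+1-\ell}\le Cu .$$
Hence $h(\gamma,1/u_{\overline\ell})\le Cu$, which gives $\alpha(\gamma)\ge b^{-\overline\ell}>0$.

**Dependence on the level.** There is a nonzero polynomial $\Pi$ with $\Pi(\gamma,t,\hat h(\gamma,t))=0$. For all but finitely many $\gamma$, the polynomial $\Pi(\gamma,\cdot,\cdot)$ is nonzero. If $\hat h\sim ct^{-a}$ at such a level, two distinct monomials $t^i\hat h^j$ and $t^{i'}\hat h^{j'}$ of $\Pi$ must have the same order of growth. Thus $a=(i-i')/(j-j')$, and $\alpha$ takes finitely many values.

For each rational $a$, the set of levels at which $t^a\hat h$ has a finite positive limit is semialgebraic. So is the set of levels at which $\hat h$ eventually vanishes. This proves (b).

## C. Proof of Proposition 8

By Assumption 2, it suffices to estimate volumes. Convexity of $\Theta$ shows that a ball of small radius $\rho$ centered in $\Theta$ meets $\Theta$ in volume at least $c\rho^p$.

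**Conditions L.** Let $x\in X$ have a worst-case parameter $\theta^*$. The function $\lambda(x,\cdot)$ is Lipschitz uniformly in $x\in X$. A ball of radius $cu$ about $\theta^*$ therefore gives L($p$).

In (b) and (c), take a unit eigenvector $e$ for $\lambda(x,\theta^*)$ and put $\phi(\theta):=e^{\mathrm T}V(x,\theta)e$. Then $\phi\le\lambda(x,\cdot)$, with equality at $\theta^*$. The gradient and the Hessian of $\phi$ are bounded on $\Theta$ by a constant $M$ independent of $x$.

If $\theta^*$ is a local maximizer of $\lambda(x,\cdot)$ in $\mathbb R^p$, then $\nabla\phi(\theta^*)=0$. A ball of radius $c\sqrt u$ gives $q(x,u)\ge cu^{p/2}$. This settles (c) and the interior case of (b).

In the remaining case, normalize $\Theta$ to the unit ball, so that $\|\theta^*\|=1$. Then $\nabla\phi(\theta^*)=a\theta^*$ with $0\le a\le M$. For $\theta\in\Theta$ we have $\|\theta-\theta^*\|^2\le2(1-\theta^{\mathrm T}\theta^*)$, and hence
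$$\phi(\theta)\ge g(x)-2M(1-\theta^{\mathrm T}\theta^*).$$
A cap of height $u/(2M)$ has volume of order $u^{(p+1)/2}$, which proves L($\frac{p+1}2$).

**Conditions U.** In (a), the function $g(x)-\lambda(x,\cdot)$ is concave and nonnegative. For $x=\hat x$, it is positive at the barycenter of every face of positive dimension, since otherwise it would vanish on that face. These finitely many values stay above some $c>0$ for $x$ near $\hat x$.

By barycentric subdivision, each $\theta\in\Theta$ is a convex combination of one vertex $\theta'$ and such barycenters. Concavity gives $g(x)-\lambda(x,\theta)\ge c\|\theta-\theta'\|$. Hence $q(x,u)\le Cu^p$.

In (b) and (c), let $\hat\theta$ be the unique worst-case parameter. Outside a small neighborhood of $\hat\theta$, the difference $g(x)-\lambda(x,\theta)$ is bounded below by a positive constant for $x$ near $\hat x$. Inside it, $\lambda$ is twice continuously differentiable and the assumed signs of its derivatives persist. Let $\theta^*(x)$ be a worst-case parameter of $x$.

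In (c), we obtain $g(x)-\lambda(x,\theta)\ge c\|\theta-\theta^*(x)\|^2$. In (b), the radial derivative is positive, and for $\theta=\rho\xi$ with $\|\xi\|=1$ we obtain
$$g(x)-\lambda(x,\theta)\ge c(1-\rho)+c\|\xi-\theta^*(x)\|^2 .$$
The sets on which these expressions are at most $u$ have volumes $O(u^{p/2})$ and $O(u\cdot u^{(p-1)/2})$, respectively.

## D. Proof of Theorem 9

Let $z$ denote the state, which is $(x,Q)$ for (E) and $x$ for (G′). We first find a probability kernel $K(z,\theta,\cdot)$ and a constant $D$, both independent of $\gamma$, such that the law of the new state at any update of any run is at most $DK(z,\theta,\cdot)$.

For (E), take the point mass at the updated ellipsoid and $D=1$. For (G′), take the law of $x-\sigma d/\|d\|$ with $\sigma$ uniform on $(0,R]$. By Appendix A, the actual step length has density $2/r$ on a subinterval of $(0,R]$, so $D=2R/r$ works. Where $d=0$, let $K$ be the point mass at $z$.

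**Lemma 19.** *For each integer $t\ge2$, there is a measure $\rho_t$ on $\mathbb R$, independent of $\gamma$ and of total mass $M_t=O((\ln t)^{\overline\ell})$, such that*
$$\sum_{\ell=0}^{\overline\ell}\Pr\{\tau_0,\dots,\tau_{\ell-1}\le t,\ \ g(x^{[\ell]})\in I\}\le\rho_t(I)$$
*for every $\gamma\ge\gamma_0$ and every Borel set $I$.*

*Proof.* Put $F(x,\theta):=P\{\theta':\lambda(x,\theta')<\lambda(x,\theta)\}$. If $\lambda(x,\theta)\ge\gamma$, then $1-v(x,\gamma)\le F(x,\theta)$. From the state $z$, the probability that the next update occurs at the $j$th sample, and that this sample lies in $d\theta$, is therefore
$$(1-v(x,\gamma))^{j-1}\mathbf 1\{\lambda(x,\theta)\ge\gamma\}\,P(d\theta)\le F(x,\theta)^{j-1}P(d\theta).$$
The right-hand side does not involve $\gamma$. Its integral is the probability that the last of $j$ independent, identically distributed values is strictly the largest, which is at most $1/j$. Hence the kernel
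$$W_t(z,\cdot):=D\sum_{j=1}^t\int_\Theta F(x,\theta)^{j-1}K(z,\theta,\cdot)\,P(d\theta)$$
has mass at most $D(1+\ln t)$.

By induction, the law of the state after $\ell$ updates, restricted to the event $\tau_0,\dots,\tau_{\ell-1}\le t$, is at most $W_t^\ell(z^{(0)},\cdot)$. Let $\rho_t$ be the image of $\sum_{\ell=0}^{\overline\ell}W_t^\ell(z^{(0)},\cdot)$ under $z\mapsto g(x)$. □

Let $0<u\le1$ and suppose $k_{\mathrm N}>t$. Take the first $\ell<N$ with $\tau_\ell>t/\overline\ell$. All earlier waiting times are at most $t$. Either $g(x^{[\ell]})\in(\gamma,\gamma+u]$, or L($\beta$) gives $v(x^{[\ell]},\gamma)\ge cu^\beta$. Consequently,
$$\Phi_\gamma(t)\le\rho_t\big((\gamma,\gamma+u]\big)+\overline\ell\exp\big(-cu^\beta\lfloor t/\overline\ell\rfloor\big).$$
Put $t_i:=2^i$ and $u_i:=(Ai/t_i)^{1/\beta}$, with $A$ a sufficiently large constant. For all large $i$ and all $\gamma\ge\gamma_0$,
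$$\Phi_\gamma(t_i)\le\rho_{t_i}\big((\gamma,\gamma+u_i]\big)+\overline\ell\,t_i^{-1/\beta}.\tag{4}$$

(a) The integral of $\rho_{t_i}((\gamma,\gamma+u_i])$ over $\gamma\in\mathbb R$ equals $M_{t_i}u_i$. The levels at which this function exceeds $i^2M_{t_i}u_i$ thus have measure at most $i^{-2}$. By the Borel–Cantelli lemma, almost every level belongs to only finitely many of these sets. The claim follows from (4) and the monotonicity of $\Phi_\gamma$.

(b) Fix $s<s'<s''<1$. If $\alpha(\gamma)\le s/\beta$, then monotonicity and (4) give
$$\rho_{t_i}\big((\gamma,\gamma+u_i]\big)\ge t_i^{-s'/\beta}\tag{5}$$
for infinitely many $i$. Divide $\mathbb R$ into consecutive half-open intervals of length $u_i$. If one of them contains a level satisfying (5), then it and its right neighbor together have mass at least $t_i^{-s'/\beta}$. There are at most $2M_{t_i}t_i^{s'/\beta}$ such intervals. Since
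$$\sum_iM_{t_i}t_i^{s'/\beta}u_i^{s''}<\infty,$$
the levels satisfying (5) infinitely often have zero $s''$-dimensional Hausdorff measure. Now let $s''\downarrow s$.

(c) By (a), we have $\alpha\ge1/\beta$ at some point of each nondegenerate interval in Theorem 7 (b), and hence on the whole interval. Only finitely many levels remain.

## E. Proofs of Theorem 11 and Corollary 17

A simple eigenvalue and its eigenprojection are smooth functions of the matrix. By Assumptions 2 and 10 (a) and Proposition 5, the maps $x_j(\omega,\gamma)$ are therefore Lipschitz on $B\times J$, for a small open ball $B$ about $\hat\omega$ and a small open interval $J\subset(\gamma_0,\infty)$ about $\hat\gamma$. As $g$ is convex and finite, the function
$$G(\omega,\gamma):=g(x_\ell(\omega,\gamma))-\gamma$$
is also Lipschitz there, with some constant $L$. Shrink $B$ and $J$ so that $\lambda(x_j,\theta_j)>\gamma$ for $j<\ell$, and so that $x_\ell$ stays in the neighborhood where U($\beta$) holds.

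By Assumption 10 (b), there are $\omega^-,\omega^+\in B$ with $G(\omega^-,\hat\gamma)<0<G(\omega^+,\hat\gamma)$. After shrinking $J$ again, we can find $a,b>0$ such that $\omega^\pm+y\in B$ and
$$G(\omega^-+y,\gamma)\le-a,\qquad G(\omega^++y,\gamma)\ge a\qquad(\|y\|\le b,\ \gamma\in J).$$
Let $0<u\le\min\{a,1\}$. On each segment from $\omega^-+y$ to $\omega^++y$, the set where $0<G\le u$ has length at least $u/L$. Integrating over $y$ orthogonal to $\omega^+-\omega^-$ shows that $\{\omega\in B:0<G\le u\}$ has volume at least $cu$.

With probability at least $cu$, the first $\ell$ samples fall in this set. Each of them then triggers an update, and none of $x^{(0)},\dots,x^{(\ell)}$ satisfies $g\le\gamma$. Moreover, $v(x^{(\ell)},\gamma)\le Cu^\beta$. For large $t$, choose $u=(2Ct)^{-1/\beta}$. The next $t$ iterations then make no update with probability at least $(1-\frac1{2t})^t\ge\frac12$. This proves Theorem 11.

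For Corollary 17, take $t=\kappa(\ell)$ in this construction. On the event just described, the stopping rule outputs the non-solution $x^{(\ell)}$. The failure probability is thus at least $c\,\kappa(\ell)^{-1/\beta}$.

For the upper estimate, exclude the countably many levels that are atoms of some $\rho_t$. At any other level, Lemma 19 shows that almost surely no candidate has $g=\gamma$. The candidate at time $k_{\mathrm N}$ then lies in $S_\gamma$ and is never updated. Since the algorithm cannot stop before time $\kappa(0)$, the failure probability is at most $\Phi_\gamma(\kappa(0))$. Both $\kappa(0)$ and $\kappa(\ell)$ are of order $1/\epsilon$, so Theorem 9 (a) completes the proof.

## F. Proof of Theorem 15

Moving $x$ in the direction $(-2,-1)$ decreases all three entries of $V$ at the same positive rate. Hence $S_{-1}$ includes balls of every radius.

Suppose $\theta^{(0)}\ge1/2$, which has probability $1/2$. At $x^{(0)}$, the first entry exceeds 4, the second is below 3, and the third is negative. The update therefore sets $x_1=\gamma-r$ and leaves $x_2$ unchanged.

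At the next iteration, for any $\theta^{(1)}$, the first entry is below $\gamma$, the second exceeds 1, and the third is negative. The update uses $d=(0,2)$ and sets
$$x_2=\frac{\gamma-\varphi_1}2-r,\qquad\varphi_1:=\varphi(\theta^{(1)}).$$
At the resulting candidate, the three entries are
$$\gamma-r,\qquad\gamma-\varphi_1-2r+\varphi(\theta),\qquad\gamma+\varphi_1-20\theta .$$
The first two are below $\gamma$ for every $\theta$, because $r>1/2$. Thus $g=\gamma+\varphi_1$, which exceeds $\gamma$ almost surely, and $v=\varphi_1/20$. The candidate survives $t$ iterations with probability $(1-\varphi_1/20)^t$. Averaging over $\theta^{(1)}$ gives the stated inequality.

The integrand is at least $19/20$ wherever $\varphi\le1/t$. This set has length $t^{-1/m}$ for $\varphi=\theta^m$, and length $1/\ln t$ for $\varphi=e^{-1/\theta}$ when $t\ge3$.
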